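# Noisy Matrix Completion from Preferential Attachment Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Meka, Jain and Dhillon complete a rank $k$ matrix by a cascade that solves for one row or column at a time. They conjectured that on preferential attachment graphs this needs only a constant multiple of the number of degrees of freedom. We ask what that multiple must be when the entries are noisy, so that errors pass through an unbounded number of generations. We show that it can be taken arbitrarily close to one. If each new row and column has $k$ edges, no estimator keeps the error on most entries within a constant factor of the noise. If each has $k+1$ edges, a self-correcting cascade does so in linear time, at a noise level independent of the size of the matrix. The algorithm needs the extra edge at only an arbitrarily small fraction of the vertices. The result holds for every fixed rank and every power-law exponent above two, and assumes only a quantitative form of non-degeneracy.

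## 1 Introduction

Let $M=XY^T$ be an $n\times n$ matrix of rank $k$. The observed entries form a bipartite *sampling graph* on the rows and columns. The ICMC algorithm of Meka, Jain and Dhillon [1] computes the factor of a vertex once the factors of $k$ of its neighbors are known. In a graph that grows one vertex at a time, $k$ distinct older neighbors per vertex keep this cascade going. That uses about $2kn$ entries, matching the $k(2n-k)$ degrees of freedom of $M$.

The guarantees in [1] are for exact entries, and its authors note that noise can degrade the method. With noise, each linear solve amplifies the errors it inherits, some solves are badly conditioned, and one ruined vertex can ruin its descendants. This leads to the following question.

> How many entries beyond the $2kn$ of the exact cascade are needed to stop the error from growing with $n$?

We show that $\eta n$ more entries suffice, for any $\eta>0$. Our contributions are:

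- We give a linear time algorithm for preferential attachment graphs with at least $k+1$ edges per new vertex. It reads about $2(k+\eta)n$ entries. For every noise level $\sigma$ below a constant, it has error $O(\sigma)$ outside an arbitrarily small fraction of the rows and columns (Theorem 3.1).
- We prove that no estimator has this guarantee with $k$ edges per new vertex (Theorem 3.2). The threshold for stable completion is therefore exactly $k+1$.
- We prove a robust rigidity property of these graphs. A perturbation of the factors that nearly preserves most sampled entries to first order is close to a change of basis on most vertices (Lemma 4.5).

## 2 Previous Work and Preliminaries

The standard guarantees for noisy completion under uniform sampling [2, 3] use at least order $kn\log n$ entries. So do the recent order-optimal bounds for exact recovery [4]. Gamarnik, Li and Zhang [5] remove the logarithm by sampling from random regular graphs. For bounded coherence and condition number, they reach relative error $\epsilon$ in linear time from $O((k^4+k\log\frac1\epsilon)\,n\log\frac1\epsilon)$ exact entries. Kelner et al. [6] recover 99% of the rows and columns from $\tilde O(kn^{1+o(1)})$ noisy entries, assuming only a rank bound. Unlike ours, these results allow the rank to grow. For fixed rank, we know of no earlier efficient algorithm that tolerates constant noise with $(1+\eta)$ times the degrees of freedom.

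Error accumulation in sequential completion was noted by Ruchansky et al. [7], who query more entries to counter it. Cosse and Demanet [8] and Cosse [9] replace propagation by semidefinite relaxations. Arias-Castro and Vishwanath [10] bound the error of the analogous lateration procedure, with constants that depend on the graph. Our concern is a constant that stays bounded as the graph grows.

We borrow several ideas. Alternating computation with restoration goes back to von Neumann [11]. Growing a solution from a well-measured seed is the idea behind spatial coupling in compressed sensing [12, 13]. The linearization in Section 4.3 is that of Singer and Cucuringu [14]. Our use of random edges against a space of small dimension resembles the closure argument of Lew et al. [15]. The standard concentration and VC inequalities we use are in [16].

### 2.1 The Random Graph Model

We use a bipartite version of sequential preferential attachment [17, 18], with parameters $d$, $a>0$ and $n_0$. One row and one column are born at each time $j=1,\dots,n$. The first $n_0$ rows and columns form a fully observed *seed*.

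Each later vertex sends $d$ edges, one after another, to vertices born earlier on the other side. A target is drawn with probability proportional to $a$ plus the number of non-seed edges it has received. Repeats are allowed. The degree exponent is $2+a/d$, and $a=d$ is the Barabási–Albert rule. The order of the edges is part of the input.

We use the Pólya urn representation of Berger et al. [18]. Fix a side and $i>n_0$. Among the draws after time $i$ that land in $\{1,\dots,i\}$, the choice between $i$ and its predecessors is a Pólya urn. Its initial weights are $a$ and $a(i-1)+d(i-n_0)$. Applying de Finetti's theorem to these nested urns gives the following description.

Independently on each side, take independent variables
$$(w_1,\dots,w_{n_0})\sim\mathrm{Dirichlet}(a,\dots,a),\qquad \psi_i\sim\mathrm{Beta}\big(a,\ a(i-1)+d(i-n_0)\big)\quad(i>n_0).$$
For real $s\ge n_0$ put $W_s=\prod_{n_0<i\le s}(1-\psi_i)^{-1}$, and put $w_i=\psi_iW_i$ for $i>n_0$. Then $P_s(i)=w_i/W_s$ is a probability measure on the vertices of that side born by time $s$. Given the weights, all draws are independent, and a draw made at time $j$ has law $P_{j-1}$. We write $\chi=a/(a+d)\in(0,1)$.

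## 3 Stable Completion from Information Cascading

Write $x_v\in\mathbb R^k$ for the row of $X$ or $Y$ belonging to vertex $v$, so that $M_{uv}=\langle x_u,x_v\rangle$. Non-degeneracy in [1] asks that any $k$ factors on one side be independent. We use a quantitative version that allows exceptions.

**Definition 3.1** *Let $\varphi:[1,\infty)\to[0,1]$ be non-increasing with limit $0$. The matrix $M$ is $\varphi$-non-degenerate if it has a factorization with the following property. For each side, each $j\le n$, each $K\ge1$ and each unit vector $z$, at most $(\varphi(K)+\varphi(j))j$ of the first $j$ vertices have $|x_v|>K$ or $|\langle z,x_v\rangle|<1/K$.*

For example, take i.i.d. factors from any law that gives no mass to hyperplanes through the origin. By the uniform Glivenko–Cantelli theorem, they satisfy the definition with probability as close to one as desired, for a suitable $\varphi$ independent of $n$.

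We observe entries of $Z=M+E$. The noise has *level $(\sigma,\zeta)$* if its entries are independent of each other and of the graph, and $\Pr[|E_{uv}|>\sigma]\le\zeta$. An entry with $|E_{uv}|>\sigma$ is *gross*. This covers Gaussian noise, and also any fixed $E$ with entries bounded by $\sigma$.

**Windows and trees.** The first $k$ edges of a vertex are *primary*. The algorithm reads its $(k+1)$-st edge with probability $\eta$, independently, and then calls that edge *spare*.

The algorithm works in windows $(t,T]$, where $T=Lt$ and $L\ge2$. Vertices born by time $t$ are *old*, and those born in the window are *new*. The *window edges* are the primary and spare edges sent by new vertices. Each old vertex holds an estimate $\hat x_v$ or the erasure symbol $\bot$.

The tree $\mathcal A(v)$ has root $v$. Each new node has its $k$ primary targets as *inputs*, and old nodes are leaves. A vertex may label several nodes.

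The *helper* of a new vertex $u$ is the earliest new vertex whose spare edge ends at $u$, if there is one. To form $\mathcal B(v)$, take each internal node of $\mathcal A(v)$ that has a helper $h$, and attach a copy of $\mathcal A(h)$ as an additional input. A *route* is a rooted subtree that keeps exactly $k$ inputs at each of its internal nodes. A leaf is *essential* if every route contains it.

A list of vectors is *$K$-conditioned* if each has norm at most $K$ and any $k$ of them form a matrix with least singular value at least $1/K$.

A route is evaluated from the leaves up. At a node $u$ with inputs $u_1,\dots,u_k$, solve $\langle\hat x_{u_i},\hat x_u\rangle=Z_{u_iu}$. The route returns $\bot$ if a leaf is erased, if the inputs of some node are not $K'$-conditioned, or if some value has norm above $K'$. Here $K'=2RK$, where $K$ is a parameter of the window. The constants $R$ and $K_0$ are fixed in Section 4.1, and $A_1$ in Section 4.2.

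**Phases.** In each window we run one of four phases, which assigns a value to every vertex born by time $T$. Whenever the tree being used has more than $K$ nodes, the value is $\bot$.

- **Extend** evaluates $\mathcal A(v)$.
- **Heal** takes the value of any route of $\mathcal B(v)$ that does not return $\bot$, if one exists.
- **Filter** erases $v$ if $\mathcal B(v)$ has an essential leaf, if some route returns $\bot$, or if two routes differ by more than $2A_1\varepsilon$. Here $\varepsilon$ is the current error bound. Otherwise it takes the value of $\mathcal A(v)$.
- **Refit** runs Extend, obtaining an error bound $\varepsilon'$. Let $F$ be the window edges with no erased endpoint. It approximately minimizes
$$\Phi(\theta)=\sum_{uv\in F}\big|\langle\hat x_u,\hat x_v\rangle+\langle\theta_u,\hat x_v\rangle+\langle\hat x_u,\theta_v\rangle-Z_{uv}\big|\quad\text{subject to all }|\theta_v|\le\varepsilon'.\tag{3.1}$$
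It then replaces $\hat x$ by $\hat x+\theta$ and changes basis as described in Lemma 4.6.

---

**Stable-ICMC:**

1. Factor the seed, and run Extend up to a starting time $t_0$.
2. Repeat until time $n$:
   - (a) Perform $J$ *rounds*, each consisting of several Heal phases and one Filter phase.
   - (b) Perform several more Heal phases.
   - (c) Perform one Refit phase.
3. Output the estimates, with erased values set to zero, as the factors of $\hat M$.

---

The phase counts, the ratios $L$ and the parameters $K$ are constants, chosen in Section 4.4. Each round multiplies the small errors by a constant but squares the frequency of large errors. Refit multiplies the small errors by roughly that frequency. For large $J$ the gain exceeds the loss.

**Theorem 3.1** *Fix $k\ge1$, $d\ge k+1$, $a>0$, $\varphi$, and $\eta,\gamma\in(0,1)$. For every sufficiently large constant $n_0$ there are $A,\sigma_0,\zeta>0$ such that the following holds for all large $n$. Let $M$ be $\varphi$-non-degenerate, and let the noise have level $(\sigma,\zeta)$ with $0<\sigma\le\sigma_0$. Then, with probability at least $1-\gamma$, Stable-ICMC, given $\sigma$, satisfies*
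$$|\hat M_{uv}-M_{uv}|\le A\sigma$$
*throughout a submatrix with at least $(1-\gamma)n$ rows and $(1-\gamma)n$ columns. It reads at most $2(k+\eta)n+n_0^2$ entries in expectation and uses $O(n)$ arithmetic operations.*

**Theorem 3.2** *Let $d=k$ and let $n_0$ be a sufficiently large constant. Let the factors have i.i.d. $N(0,1)$ coordinates and let the noise be i.i.d. $N(0,\sigma^2)$. For every $A$ there is $\sigma_0>0$ such that, for $0<\sigma\le\sigma_0$ and all large $n$, every estimator has $|\hat M_{uv}-M_{uv}|>A\sigma$ on at least a quarter of the entries in expectation. This remains true if repeated edges are redirected to the seed so that every non-seed vertex has $k$ distinct targets.*

After this redirection, the noiseless cascade recovers $M$ almost surely. The obstruction in Theorem 3.2 is therefore caused by noise alone.

**Remark:** The constants depend on $k,d,a,\varphi,\eta,\gamma$. Those given by the proof are far from practical, and we report no experiments. We start from a seed, so we make no claim about Conjecture 4.3 of [1], which starts the noiseless cascade from the $k$ vertices of highest degree.

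## 4 Noisy Cascades in Random Graphs

Constants in this section may depend on $k,d,a,\varphi,\eta$, but not on $n$, $n_0$, $t$ or $M$. The symbol $o(1)$ refers to $n_0\to\infty$.

### 4.1 The Weights and the Seed

**Lemma 4.1** *With probability $1-o(1)$, on both sides and for all $s\ge n_0$ and $i>n_0$,*
$$\tfrac12\le \frac{W_s}{(s/n_0)^\chi}\le2,\qquad \psi_i\le\frac{\log^2 i}{i},\qquad \sum_{s<l\le2s}\psi_l^2\le\frac Cs,\qquad\sum_{l\le n_0}w_l^2\le\frac C{n_0}.$$

**Proof** The variable $-\log(1-\psi_i)$ has mean $a/(ai+d(i-n_0))+O(i^{-2})$ and variance $O(i^{-2})$. Hence $\mathsf E\log W_s-\chi\log(s/n_0)$ lies within $o(1)$ of $[0,\chi\log(1/\chi)]\subseteq[0,1/e]$. Kolmogorov's inequality gives the first claim.

The variables $i\psi_i$ have uniformly exponential tails. This gives the second claim by a union bound, and the third by Chebyshev's inequality on dyadic blocks. For the last claim, write the Dirichlet vector as normalized i.i.d. Gamma variables and use the law of large numbers. $\square$

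From now on we condition on such weights. Every set $S$ of vertices on one side satisfies
$$P_s(S)\le C(|S|/s)^{\chi/2}.\tag{4.1}$$
Indeed, consider a dyadic block $(r,2r]$ with $r\le s$, or the seed with $r=n_0$. By Cauchy–Schwarz, the mass of $S$ in this block is at most
$$C(r/s)^\chi\min\{1,(|S|/r)^{1/2}\}\le C(r/s)^{\chi/2}(|S|/s)^{\chi/2}.$$
Summing over blocks gives (4.1). In particular, for every unit vector $z$,
$$P_s\{v:\ |x_v|>K\ \text{ or }\ |\langle z,x_v\rangle|<1/K\}\le C(\varphi(K)+\varphi(n_0))^{\chi/2}.\tag{4.2}$$

Fix $K_0$ so that, for $K=K_0$ and large $n_0$, this set has mass at most $1/10$ and contains at most a tenth of the vertices of its side born by time $s$. Choosing vectors one at a time, with $z$ orthogonal to those already chosen, gives the following fact.

**(F)** Any set of mass above $1/10$, or containing more than a tenth of these vertices, contains $k$ factors that are $C$-conditioned, where $C=C(k,K_0)$.

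We now factor the seed. Suppose that it has no gross entry and that $\sigma$ is small. Call a seed vertex *moderate* if at least three quarters of its observed seed entries have magnitude at most $K_0^2+1$. By the choice of $K_0$, every vertex of norm at most $K_0$ is moderate, and every moderate vertex has norm at most $K_0(K_0^2+2)$.

Choose $k$ moderate rows $I$ and $k$ moderate columns $I'$ maximizing the least singular value of $Z_{II'}$. By (F) this value is bounded below. Hence $X_I$, $Y_{I'}$ and their inverses have norms bounded by some $R_1(k,K_0)$. Set
$$\hat x_v=Z_{Iv}\ \text{ for columns},\qquad \hat x_u=Z_{II'}^{-T}Z_{uI'}^T\ \text{ for rows}.\tag{4.3}$$

For an invertible matrix $g$, put $x_v^g=gx_v$ on rows and $x_v^g=g^{-T}x_v$ on columns. This leaves $M$ unchanged. Let $R=\max(R_1,5K_0^2)$, and call $g$ *admissible* if $\|g\|,\|g^{-1}\|\le R$. The estimates (4.3) are within $C\sigma(1+|x_v|)$ of $x_v^g$ for the admissible matrix $g=X_I^{-T}$.

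**Definition 4.1** *Given $g$ and $\varepsilon$, a vertex that is not erased is* good *if $|\hat x_v-x^g_v|\le\varepsilon$, and* wrong *otherwise. The estimates at time $t$ form an $(\varepsilon,\beta,\pi)$-state if, for some admissible $g$, on each side the erased vertices have $P_t$-mass at most $\beta$ and the wrong vertices have $P_t$-mass at most $\pi$.*

By (4.2), for any fixed $\beta>0$ and large $n_0$, the seed gives an $(O(\sigma),\beta,\beta)$-state.

### 4.2 The Local Phases

Fix a window and condition on everything up to time $t$. Constants $C$ may now depend on $L$, and can be chosen uniformly for $L$ in a bounded range. A draw hits $u$ with probability at most $p_u=w_u/W_t$. By Lemma 4.1 and (4.1),
$$\sum_{u\text{ old or new}}p_u\le C,\qquad\max_up_u=o(1),\qquad\sum_{u\text{ new}}p_u^2\le\frac Ct,\qquad\max_{u\text{ new}}p_u\le\frac{C\log^2t}t.\tag{4.4}$$

The *record* of a new vertex consists of its targets, its coin, and the noise on its entries with earlier vertices. The records are independent.

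A statement about a window holds *w.h.p.* if, once its other parameters are fixed, it has probability $1-O(t^{-1/3})$ whenever $n_0$ is large, $\zeta$ is small, and $\sigma\le\varepsilon$ with $\varepsilon$ small.

**Lemma 4.2** *Let $H$ be the graph of window edges between new vertices. For each new $v$, let $f_v$ be a uniformly bounded function of the records in a ball of fixed radius about $v$ in $H$, and let $0\le c_v\le C\log^2t/t$. Then w.h.p. $\sum_vc_vf_v$ is within $t^{-1/4}$ of its mean.*

**Proof** By (4.4), each degree in $H$ is a sum of independent bounded variables with total mean $O(\log^2t)$. So every fixed moment of the maximum degree $\Delta$ is polylogarithmic in $t$. Resampling one record changes only those $f_v$ whose ball contains it, before or after resampling. Their number is bounded by a fixed polynomial in the two maximum degrees. The Efron–Stein inequality bounds the variance by $(\log t)^{O(1)}/t$, and Chebyshev's inequality finishes the proof. $\square$

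Given the spare edges, define *free trees* $\mathcal A^\circ(v)$ and $\mathcal B^\circ(v)$ by letting every internal node draw its primary targets afresh. Given the shape and the internal nodes of a free tree, its leaves are independent, each with law $P_t$ on its side.

A tree and its free version can be coupled until some vertex appears twice. Each vertex helps at most one other. So while at most $K$ nodes have been seen, at most $2K$ outcomes of the next draw cause a repetition, either directly or through a helper. By (4.4), the laws of the two trees, restricted to size at most $K$, differ by $o(1)$.

Call a tree *$K$-tame* if it has at most $K$ nodes, its root satisfies $|x_v|\le K$, and the true factors of the inputs of each internal node are $K$-conditioned.

**Lemma 4.3** *Let $v$ have law $P_T$ on one side.*

*(a) $\mathsf E|\mathcal B^\circ(v)|^2\le C$.*

*(b) The expected number of essential leaves of $\mathcal B^\circ(v)$ is at most $C_0L^{-\chi}$, where $C_0$ does not depend on $L$.*

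*(c) For every $\lambda>0$ there is $K$ such that, for large $n_0$, $\mathcal B^\circ(v)$ is $K$-tame with probability at least $1-\lambda$.*

*(d) Suppose instead that $v$ is a uniform new vertex on one side, or the target of a specified draw of such a vertex. Then (a) and (c) hold for $\mathcal A^\circ(v)$. Moreover, the expected number of window edges meeting internal nodes of $\mathcal A(v)$ is at most $C$.*

**Proof** (a) Birth times decrease along a path. So for any root, the expected number of internal nodes of $\mathcal A^\circ$ is at most $\prod_{u\text{ new}}(1+kp_u)\le C$. Let $N$ bound the expected size over all roots. Counting pairs of nodes by their last common ancestor gives $\mathsf E|\mathcal A^\circ|^2\le N(1+kN)^2$. The tree $\mathcal B^\circ$ attaches at most one conditionally independent tree of this kind to each node, which proves (a).

(b) A leaf is essential exactly when it belongs to $\mathcal A^\circ(v)$ and no internal node on its path has a helper. Fix new vertices $z_0,\dots,z_m$ on alternating sides, born at times $j_0>\dots>j_m$. The expected number of leaves whose path has these internal nodes is at most
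$$\frac{w_{z_0}}{W_T}\prod_{i=1}^m\frac{kw_{z_i}}{W_{j_{i-1}-1}}\cdot\frac{kW_t}{W_{j_m-1}}\ \le\ 4L^{-\chi}\prod_{i=0}^m8k\psi_{z_i}.$$
Here each $W$ is taken on the appropriate side, and the inequality uses Lemma 4.1.

The spare edges are independent of each other and of these draws. By $1-x\le e^{-x}$, the probability that no $z_i$ has a helper is at most $\prod_iq_{z_i}$, where for $z$ born at time $j$,
$$q_z=\exp\Big(-\eta w_z\sum_{j<l\le T}W_{l-1}^{-1}\Big).$$
If $j\le T/2$, then $q_z\le\exp(-\eta\psi_zT(j/T)^\chi/12)$. Since $xe^{-bx}\le1/b$,
$$\psi_zq_z\le\frac{12}{\eta T}\Big(\frac Tj\Big)^\chi .$$
On each side these terms sum to at most $12/(\eta(1-\chi))$. The terms with $j>T/2$ sum to at most $\log(W_T/W_{T/2})\le\log8$. Summing over paths, with the empty path representing an old root, gives
$$4L^{-\chi}\prod_{z\text{ new}}(1+8k\psi_zq_z)\le C_0L^{-\chi}.$$

(c) Let $K_1$ be large and put $\omega=\varphi(K_1)+\varphi(n_0)$. A new vertex $u$ has a helper of norm outside $[1/K_1,K_1]$ with probability at most $p_uT\omega$. By (4.4), the expected sum of $p_u$ over such vertices is at most $C\omega$.

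Expose the root and the draws in order, counting a helper as the first input of its node. By (4.2), except with probability $C\omega^{\chi/2}$, a draw has norm at most $K_1$ and distance at least $1/K_1$ from the span of every set of at most $k-1$ earlier inputs of the same node. If all draws and helpers satisfy these bounds, any $k$ inputs of a node have determinant at least $K_1^{-k}$ in magnitude. They are then $K$-conditioned for some $K=K(K_1,k)$.

By (a), the tree has at most $C/\lambda$ nodes with probability at least $1-\lambda/2$. A union bound over that many draws proves (c).

(d) The proofs of (a) and (c) apply, with Definition 3.1 controlling the norm of a uniform root. A new vertex $z$ belongs to $\mathcal A(v)$ with probability at most $C(p_z+1/t)$. By (4.4),
$$\mathsf E\sum_{z\in\mathcal A(v),\ z\text{ new}}p_z\le C/t.\tag{4.5}$$
Exposing $\mathcal A(v)$ uses $O(1)$ draws in expectation. Each of the $O(T)$ other draws hits an internal node with conditional probability at most the sum in (4.5). $\square$

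**Lemma 4.4** *For every $L\ge2$ there is $C$, and for every $\lambda>0$ there are then $K$ and $A$, with the following property. For any fixed $\beta,\pi>0$, w.h.p. the phases transform an $(\varepsilon,\beta,\pi)$-state as follows, where $b=\beta+\pi$.*

| Phase | Error bound | Erased mass | Wrong mass |
|---|---|---|---|
| Extend | $A\varepsilon$ | $Cb+\lambda$ | $C\pi$ |
| Heal | $A\varepsilon$ | $C_0L^{-\chi}b+Cb^2+\lambda$ | $C\pi$ |
| Filter | $A\varepsilon$ | $C_0L^{-\chi}+Cb+\lambda$ | $C\pi^2$ |

*After Extend, at most $(Cb+\lambda)T$ window edges have an erased endpoint, and at most $C\pi T$ are gross or have a wrong endpoint.*

**Proof** Consider one accepted solve, with true and estimated input matrices $Q,\hat Q$, true and estimated solutions $x,\hat x$, and noise vector $\xi$. All true values are taken in the basis $g$. We have $\hat Q(\hat x-x)=\xi+(Q-\hat Q)x$. If the inputs have error at most $\varepsilon$ and no entry is gross, then
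$$|\hat x-x|\le K'\sqrt k\,\big(\sigma+\varepsilon K'+\varepsilon|\hat x-x|\big).$$
So $|\hat x-x|=O(\varepsilon)$ for small $\varepsilon$.

By induction there is $A_1=A_1(K)$ such that a route with at most $K$ nodes, no gross edge and no wrong leaf returns either $\bot$ or a value within $A_1\varepsilon$ of the truth. If the tree is also tame and the route has no erased leaf, then it does not return $\bot$. This is because the true inputs in the basis $g$ are $K'/2$-conditioned. Take $A=3A_1$.

Call a leaf *bad* if it is erased or wrong. In a tree with no gross edge, we obtain these implications.

- Extend or Heal can be wrong only if some leaf is wrong.
- Filter can be wrong only if two leaves are wrong. Indeed, if it accepts a tree with at most one wrong leaf, then some route avoids that leaf. That route is accurate, and the output is within $2A_1\varepsilon$ of it.
- On a tame tree, Extend erases only if some leaf is bad.
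- On a tame tree, Heal erases only if an essential leaf is bad or two leaves are bad.
- On a tame tree, Filter erases only if some leaf is essential or bad.

In the free tree, Lemma 4.3 and the independence of the leaves bound the probabilities of these events:

| Event | Probability at most |
|---|---|
| a wrong leaf; two wrong leaves | $C\pi$; $C\pi^2$ |
| a bad leaf; two bad leaves | $Cb$; $Cb^2$ |
| an essential leaf; an essential bad leaf | $C_0L^{-\chi}$; $C_0L^{-\chi}b$ |

These constants do not depend on $K$. Choose $K$ so that tameness fails with probability at most a small multiple of $\lambda$. Passing to the actual tree and excluding gross edges costs $o(1)+K\zeta$. This is negligible compared with $\lambda$ and $\pi^2$ when $n_0$ is large and $\zeta$ is small.

All these events, restricted to trees of size at most $K$, depend on balls of bounded radius, as does the size test. Lemma 4.2 with $c_v=w_v/W_T$ gives the mass bounds, since the contribution of old roots is deterministic. Lemma 4.3(d) and Lemma 4.2 with $c_v=1/T$ give the edge bounds. $\square$

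### 4.3 Robust Rigidity and the Refit Phase

For a family of vectors $\delta=(\delta_v)$, define
$$D_\delta(u,v)=\langle\delta_u,x_v\rangle+\langle x_u,\delta_v\rangle .$$
This vanishes identically if $\delta_v=\Gamma x_v$ on rows and $\delta_v=-\Gamma^Tx_v$ on columns. The next lemma is a robust converse.

**Lemma 4.5** *For every $\gamma\in(0,1)$ there are $L\ge1/\gamma$, $\rho\in(0,\gamma)$ and $A$ such that w.h.p. the following holds for all $\delta$ and all $r>0$ simultaneously. If $|D_\delta|\le r$ on all but $\rho T$ window edges, then there is a $k\times k$ matrix $\Gamma$ with*
$$|\delta_u-\Gamma x_u|\le Ar,\qquad|\delta_v+\Gamma^Tx_v|\le Ar$$
*for all but $\gamma T$ rows $u$ and all but $\gamma T$ columns $v$ born by time $T$.*

**Proof** Let $\tau_2=\gamma/4$. By (4.1), choose $\tau_1\le\tau_2$ so that any $2\tau_1T$ vertices have $P_{\tau_2T}$-mass at most $1/10$. Put $\alpha=\eta\tau_1^2/(120k)$.

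*Step 1: the spare edges test a space of small dimension.* Condition on the primary edges. Extend any family $\theta$ on the old vertices to the new ones, in order of birth, by requiring $D_\theta=0$ on primary edges. Where the primary targets have dependent factors, put $\theta_v=0$ instead. The resulting families form a linear space of dimension at most $2kt$.

Each set $S_\theta=\{(u,v):|D_\theta(u,v)|>1\}$ is defined by two linear threshold conditions in $\theta$. These sets therefore form a class of VC dimension $O(kt)$.

There are at most $2T$ spare draws, and they are independent. By symmetrization and the Sauer–Shelah lemma, the expected supremum over $\theta$ of the deviation of the number of spare edges in $S_\theta$ from its mean is $O(T\sqrt{k\log L/L})$. Choose $L\ge1/\tau_1$ so that this is below $\alpha T/2$. By the bounded differences inequality, w.h.p. every $\theta$ satisfies
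$$\eta\sum_{v\text{ new}}P_{j(v)-1}\{u:(u,v)\in S_\theta\}\le\#\{\text{spare edges in }S_\theta\}+\alpha T,\tag{4.6}$$
where $j(v)$ is the birth time of $v$.

*Step 2: $\delta$ is close to a member of this space.* Call $v$ *regular* if $\mathcal A(v)$ is $K$-tame and each of its internal nodes meets at most $K$ window edges. By Lemmas 4.3(d) and 4.2, we can choose $K$ so that w.h.p. at most $\alpha T$ window edges have an irregular endpoint. The rest of the proof is deterministic.

Given $\delta$, call a window edge *exceptional* if $|D_\delta|>r$ on it. Call $v$ *reliable* if it is regular and $\mathcal A(v)$ has no exceptional edge. By the size and degree bounds, one edge lies in the trees of at most $K^K$ regular vertices. So the number of window edges that are exceptional or have an unreliable endpoint is at most
$$\alpha T+\rho T+K^{K+1}\rho T\le2\alpha T$$
for small $\rho$. In particular, at most $2\alpha T$ new vertices are unreliable.

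Let $\theta$ be the extension of the values of $\delta$ on old vertices. If $v$ is reliable and has primary targets $u_1,\dots,u_k$, then
$$\langle x_{u_i},\delta_v-\theta_v\rangle=D_\delta(u_i,v)-\langle\delta_{u_i}-\theta_{u_i},x_v\rangle .$$
Induction over the tree gives $|\delta_v-\theta_v|=O(r)$. Hence, for a constant $A'$, we have $|D_\theta|\le A'r$ on all but $2\alpha T$ window edges.

Let $S=\{|D_\theta|>A'r\}$. Applying (4.6) to $\theta/(A'r)$ bounds its left side, for this set $S$, by $3\alpha T$.

*Step 3: extracting $\Gamma$.* Let $\tau\in\{\tau_1,\tau_2\}$. For $\tau T<j\le T$, Lemma 4.1 gives $P_{j-1}\ge(\tau/4)P_{\tau T}$. So if $u$ has law $P_{\tau T}$, the expected number of $v$ born after $\tau T$ with $(u,v)\in S$ is at most $12\alpha T/(\eta\tau)$. By Markov's inequality, a set of $u$ of mass at least $9/10$ has at most $\tau_1T/k$ such partners each. Call these vertices *$\tau$-anchors*.

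By (F), choose $k$ well-conditioned rows that are $\tau_1$-anchors. Stack their factors into $X_0$ and their values of $\theta$ into $\Theta_0$. For all but $2\tau_1T$ columns $v$, we have $|\Theta_0x_v+X_0\theta_v|=O(r)$. With $\Gamma^T=X_0^{-1}\Theta_0$, this gives
$$|\theta_v+\Gamma^Tx_v|=O(r).\tag{4.7}$$

The columns that satisfy (4.7) and are $\tau_2$-anchors have $P_{\tau_2T}$-mass at least $8/10$. Choose $k$ well-conditioned ones. For all but $(\tau_1+\tau_2)T$ rows $u$, each chosen column $v$ has $|D_\theta(u,v)|\le A'r$. If $u$ is also reliable, then $|x_u|\le K$, so
$$\langle\theta_u-\Gamma x_u,x_v\rangle=D_\theta(u,v)-\langle x_u,\theta_v+\Gamma^Tx_v\rangle=O(r).$$
Thus $|\theta_u-\Gamma x_u|=O(r)$.

Finally, replace $\theta$ by $\delta$ on reliable new vertices. At most $(\tau_1+\tau_2+2\alpha+1/L)T\le\gamma T$ vertices on each side are excluded. $\square$

Since $D_\delta$ is invariant under a simultaneous change of basis in $x$ and $\delta$, the lemma also holds for $x^g$, uniformly over admissible $g$.

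**Lemma 4.6** *For every $\gamma\in(0,1/10]$ there are $L,K,A$ and $\beta_2>0$ such that the following holds for every fixed $\pi\in(0,\beta_2]$. W.h.p., Refit takes $O(T)$ operations and turns an $(\varepsilon,\beta_2,\pi)$-state into an*
$$\big(A(\sigma+\varepsilon^2+\pi\varepsilon),\ \gamma,\ \gamma\big)\text{-state}$$
*in which at least a $1-\gamma$ fraction of the vertices on each side are good. The constant $A$ does not depend on $\pi$.*

**Proof** By (4.1), choose $\gamma_1\le\gamma/4$ so that any $3\gamma_1T$ vertices have $P_T$-mass at most $\gamma$. Take $L$ and $\rho$ from Lemma 4.5 for $\gamma_1$.

After Extend, the error bound is $\varepsilon'=O(\varepsilon)$. Call a window edge *clean* if it is not gross and both endpoints are good. By Lemma 4.4, we can choose $\beta_2$ and $K$ so that at most $\rho T/2$ window edges are not clean. At most $C\pi T$ of those lie in $F$.

*Solving (3.1).* Use the norm $\|\theta\|^2=\sum_v\deg_F(v)|\theta_v|^2$, and put $\theta_v=0$ at vertices that do not meet $F$. The feasible set has radius at most $\varepsilon'\sqrt{2|F|}$, and $\Phi$ is $K'\sqrt{2|F|}$-Lipschitz. Projection acts on each vertex separately. So $O(\pi^{-2})$ projected subgradient steps, each costing $O(T)$, give a feasible $\theta$ whose value is within $\pi\varepsilon T$ of the minimum.

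*The error after the update.* Let $\theta_v^*=x_v^g-\hat x_v$ on good vertices and $\theta_v^*=0$ elsewhere. This is feasible. At $\theta^*$, the term of (3.1) for a clean edge is at most $\sigma+\varepsilon'^2$. Any other term changes by at most $4K'\varepsilon'$ between $\theta^*$ and $\theta$. Therefore the clean terms at $\theta$ sum to $O(r_0T)$, where
$$r_0=\sigma+\varepsilon^2+\pi\varepsilon .$$

Put $\tilde x=\hat x+\theta$. Let $\delta_v=\tilde x_v-x_v^g$ on good vertices and $\delta_v=0$ elsewhere, so that $|\delta_v|\le2\varepsilon'$. On a clean edge, $|D_\delta|$, computed in the basis $g$, differs from the term of (3.1) at $\theta$ by $O(\sigma+\varepsilon^2)$. By Markov's inequality, $|D_\delta|=O(r_0)$ on all but $\rho T$ window edges.

Lemma 4.5 now supplies $\Gamma$. Applying (F) to the rows on which its conclusion holds gives $\|\Gamma\|=O(\varepsilon)$. Hence $I-\Gamma^T=(I+\Gamma)^{-T}+O(\varepsilon^2)$.

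Let $g'=(I+\Gamma)g$. Good vertices have bounded norm, and at most $t+\rho T\le 2\gamma_1T$ vertices on each side are not good. So
$$|\tilde x_v-x_v^{g'}|=O(r_0)\tag{4.8}$$
for all but $3\gamma_1T$ vertices on each side. Also $\|g'\|,\|g'^{-1}\|\le2R$.

*Changing basis.* It remains to restore admissibility. Fix a finite set of matrices $h$ with $\|h\|,\|h^{-1}\|\le2R$, fine enough that every possible $g'$ has a member with $\|hg'-I\|\le1/(4K_0^2)$. Fix also a $1/(8K_0^2)$-net of the unit sphere. The algorithm selects an $h$ such that, for every $z$ in the net, at least three quarters of the rows satisfy
$$|h\tilde x_u|\le2K_0,\qquad|\langle z,h\tilde x_u\rangle|\ge1/(2K_0).$$
By (4.8) and the choice of $K_0$, the member close to $g'^{-1}$ passes this test.

Suppose $h$ passes, and let $z$ be any unit vector. Then three quarters of the rows satisfy the same bounds with $1/(4K_0)$ in place of $1/(2K_0)$. Put $y=(hg')^Tz$. One of these rows also satisfies (4.8), $|x_u|\le K_0$ and $|\langle y,x_u\rangle|\ge|y|/K_0$. For this row,
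$$\frac{|y|}{K_0}\le2K_0+O(r_0),\qquad K_0|y|\ge\frac1{4K_0}-O(r_0).$$
So $1/(5K_0^2)\le|y|\le3K_0^2$, and $hg'$ is admissible. The algorithm multiplies the row estimates by $h$ and the column estimates by $h^{-T}$. This increases errors by a factor of at most $2R$. $\square$

### 4.4 Proof of Theorem 3.1

We choose the constants in order, taking all $A$'s and $C$'s to be at least one.

*Healing.* Choose $L$ with $C_0L^{-\chi}\le1/8$. Let $C$ be the corresponding constant of Lemma 4.4, and put $\beta_0=1/(32C)$. Suppose $\pi\le\beta\le\beta_0$, and take $\lambda=\beta/8$. Then Heal reduces the erased mass to at most
$$\beta/4+4C\beta^2+\beta/8\le\beta/2 .$$
So for any target $\beta>0$, a fixed number of Heal phases gives
$$(\varepsilon,\beta_0,\pi)\longmapsto(A_\beta\varepsilon,\ \beta,\ C_\beta\pi),\tag{4.9}$$
provided $\pi$ is small in terms of $\beta$.

*Rounds.* Choose the Filter ratio so that $C_0L^{-\chi}\le\beta_0/3$, and take $\lambda=\beta_0/3$. Precede Filter by (4.9), with a target so small that the term $Cb$ in Lemma 4.4 is at most $\beta_0/3$ for small $\pi$. This gives constants $A_2$, $C_2$ and $\pi_1\le1/(2C_2)$ such that, for $\pi\le\pi_1$, a round maps
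$$(\varepsilon,\beta_0,\pi)\longmapsto(A_2\varepsilon,\ \beta_0,\ C_2\pi^2).$$

*One pass of Step 2.* Let $\gamma'=\min(\gamma/2,1/10,\beta_0,\pi_1)$. Let $\beta_2$ and $A_4$ be the constants of Lemma 4.6 for $\gamma'$. Let $A_3$ and $C_3$ be the constants of (4.9) for the target $\beta_2$.

Start from an $(\varepsilon,\gamma',\gamma')$-state. After $J$ rounds we have an $(A_2^J\varepsilon,\beta_0,2^{-2^J})$-state. For large $J$, healing to $\beta_2$ and refitting then give a state with both masses at most $\gamma'$ and error bound
$$A_4\Big(\sigma+(A_3A_2^J\varepsilon)^2+C_3A_3\,2^{-2^J}A_2^J\,\varepsilon\Big).\tag{4.10}$$
Fix $J$ so that the last contribution is at most $\varepsilon/3$. If $\varepsilon\ge3A_4\sigma$ and $\varepsilon$ is small, then (4.10) is at most $\varepsilon$. Thus a pass preserves $(\varepsilon,\gamma',\gamma')$-states. It advances time by a constant factor $\Lambda$.

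*Starting and stopping.* Choose $m\ge1$ with $t_0=n/\Lambda^m\in[2n_0,2\Lambda n_0)$. The seed estimates, followed by one Extend phase, give an $(A_0\sigma,\gamma',\gamma')$-state at time $t_0$, for some constant $A_0$. Set $\varepsilon=\max(A_0,3A_4)\sigma$.

A fixed finite list of phases has now been specified. Take $n_0$ large, and then $\zeta$ and $\sigma_0$ small, as those phases require. The window endpoints grow geometrically, so the total failure probability is at most
$$o(1)+n_0^2\zeta+O(n_0^{-1/3})\le\gamma .$$

The last Refit ends at time $n$ and leaves at least $(1-\gamma/2)n$ good vertices on each side. By Definition 3.1, all but $\gamma n/2$ vertices on each side have norm at most a constant $K$. If $u$ and $v$ have both properties, then
$$|\hat M_{uv}-M_{uv}|\le2RK\varepsilon+\varepsilon^2=O(\sigma).$$

Each window costs $O(T)$ operations, for a total of $O(n)$. Only seed, primary and spare entries are read. $\square$

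## 5 Instability with $k$ Edges per Vertex

We now prove Theorem 3.2. Redirecting repeated edges only adds information, so assume this has been done, by a rule that depends only on the graph. Take $n_0$ so large that the bounds of Lemma 4.1 hold with probability at least $0.99$, and condition on such weights.

*Reduction to a bounded graph.* Fix an integer $m$. Let $z_0$ be a uniform row and $z_1$ an independent uniform column. For $1\le i\le m$, let $z_{i+1}$ be the first target of $z_i$, and call its other $k-1$ targets *side targets*. By Lemma 4.1 we can choose $L$ so that, with probability at least $0.99$, all of $z_0,\dots,z_m$ are born in the window $(n/L,n]$.

Let $U$ consist of $z_m$ and all vertices from which $z_m$ can be reached along sent edges. By Lemma 4.3(d) and (4.1), with probability tending to one as $n\to\infty$, no vertex occurs twice in $\mathcal A(z_0)$ and $\mathcal A(z_1)$ together. In that case $z_0$, $z_{m+1}$ and all side targets are distinct and lie outside $U$.

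Any vertex of $U$ outside these two trees reaches one of their internal nodes by unexposed draws. As in Lemma 4.3(a), the expected number of such paths is at most $Cn\sum_zp_z$, where the sum is over those internal nodes. By (4.5), this has bounded mean. So for some constant $K$, the probability that $|U|>K$ on the preceding events is at most $0.01$.

For large $n$, all of these events hold together with probability at least $0.96$. Condition on such a graph and on $z_0,z_1$.

*Reduction to a gradient.* Reveal to the estimator all factors outside $U$. Reveal also the exact values of all sampled entries except
$$f_i=M_{z_iz_{i+1}},\qquad 1\le i\le m.$$
Every edge meeting $U$ is sent by a vertex of $U$. The exact cascade gives a rational inverse, almost everywhere, to the map from the factors in $U$ to the values of these $k|U|$ edges. So, given the revealed data, $f\in\mathbb R^m$ almost surely has a density, and $M_{z_0z_1}=\Psi(f)$ for a rational function $\Psi$. The only remaining information about $f$ is $y=f+\sigma\xi$, where $\xi$ is standard Gaussian.

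Translation is continuous in $L^1$. Hence, as $\sigma\to0$, the law of $(y,\xi)$ converges in total variation to that of the independent pair $(f,\xi)$. Under the latter law, the quantity to be estimated is
$$\Psi(y-\sigma\xi)=\Psi(y)-\sigma\langle\nabla \Psi(y),\xi\rangle+o(\sigma)\quad\text{in probability}.$$
A Gaussian of standard deviation $s$ gives mass at most $A/s$ to any interval of length $2A$. Therefore
$$\limsup_{\sigma\to0}\ \sup_{\hat M}\ \Pr\big[|\hat M_{z_0z_1}-M_{z_0z_1}|\le A\sigma\big]\le\mathsf E\min\Big(1,\frac A{|\nabla \Psi(f)|}\Big).\tag{5.1}$$
Since $|U|\le K$, only finitely many such estimation problems arise, up to relabeling. So the convergence is uniform in $n$.

*The gradient is large.* Let $\nu_i$ span the line orthogonal to the factors of the side targets of $z_i$, taking $\nu_i=1$ when $k=1$. Put
$$b_i=\frac{\langle\nu_i,x_{z_{i-1}}\rangle}{\langle\nu_i,x_{z_{i+1}}\rangle}.$$
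Fix $j\le m$, and write $\delta_i=\partial x_{z_i}/\partial f_j$ for $1\le i\le j$. Each $\delta_i$ is parallel to $\nu_i$, so $\langle\delta_i,x_{z_{i-1}}\rangle=b_i\langle\delta_i,x_{z_{i+1}}\rangle$. Differentiating the entries along the path gives
$$\langle\delta_j,x_{z_{j+1}}\rangle=1,\qquad\langle\delta_i,x_{z_{i+1}}\rangle=-\langle x_{z_i},\delta_{i+1}\rangle\quad(i<j).$$
It follows that
$$|\partial \Psi/\partial f_j|=|\langle\delta_1,x_{z_0}\rangle|=|b_1\cdots b_j|.$$

Now reverse the sequences $(x_{z_0},\dots,x_{z_{j+1}})$ and $(\nu_1,\dots,\nu_j)$. This preserves their joint law and replaces the product by its reciprocal. So each partial derivative has magnitude at least one with probability at least $1/2$.

Consequently, with probability at least $1/3$, at least $m/4$ of the partial derivatives have magnitude at least one, and then $|\nabla \Psi|\ge\sqrt m/2$. By (5.1), every estimator misses the uniform entry $(z_0,z_1)$ by more than $A\sigma$ with probability at least
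$$0.96\cdot\frac13\Big(1-\frac{2A}{\sqrt m}\Big)-o(1)\qquad(\sigma\to0).$$
For large $m$ and small $\sigma$ this exceeds $1/4$. $\square$
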